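# THE EXACT SMALL-MARGIN COST OF AVERAGE-REWARD POLICY VERIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A controller whose loss lies a margin $m$ below the tolerance becomes expensive to certify as $m$ shrinks. The existing stopping law for average-reward Markov decision processes (MDPs) has order $m^{-2}\log(1/m)$. It concerns one certificate and assumes full-support dynamics and a unique optimal policy. We determine the leading cost over all valid procedures. A single verifier uses at most $(2V+o(1))m^{-2}\log\log(1/m)$ observations in expectation on every finite MDP, where $V$ is the value of an explicit convex program. Ties, structural zeros, multichain incumbents, and unknown rewards are allowed. On communicating models, the result also covers sampling along one trajectory. At error probability $\delta$, the local minimax constant is exactly $2(1-\delta)V$ at every model. When optimal policies tie, their easiest mixture determines $V$, although all of them must be checked. For almost-sure bounds under full support and a unique optimum, we attain the constant $8V$ and prove it optimal at almost every transition kernel.

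## 1 INTRODUCTION

An inventory rule may lose four percent of the best long-run reward when its owner would tolerate five. Accepting the rule requires resolving a one-percent difference, and the owner does not know beforehand that the difference is so small. We ask what acceptance costs as this margin $m$ tends to zero at a fixed error probability $\delta$.

Anonymous (2026, Theorem 4.2) answers the question for a particular stationary-flow certificate. Suppose that rewards are known, all transition probabilities are positive, and the optimal policy $\psi$ is unique. With probability at least $1-\delta$, that paper's sampler DCR-Track accepts an incumbent $\pi$ after

$$
(8+o(1))\Big(\sum_i w_i^{2/3}\Big)^3\frac{\log(1/m)}{m^2},
\qquad
w_i=\tfrac12\big[u_i^\psi\operatorname{span}(h^\psi)+u_i^\pi\operatorname{span}(h^\pi)\big]
\tag{1}
$$

direct observations. Here $u$ denotes a stationary occupancy, $h$ a bias, and some $w_i$ is positive. The theorem leaves open what other procedures can achieve, and its analysis excludes ties, structural zeros, and navigation.

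Sequential analysis suggests that an iterated logarithm should replace the logarithm (Farrell, 1964). Its coefficient is less evident. The usual characteristic time measures the cost of excluding every competitor, and with ties it gives the wrong answer. The iterated logarithm pays only for finding the scale of $m$. Once that scale is found, a crude test excludes all competitors at lower-order cost.

We therefore separate the two tasks. A *scout* spends nearly all observations estimating the loss against the easiest mixture of optimal policies. An independent *audit* makes the decision. Half of the audit's error budget is reserved for the few occasions on which the scout reports a positive margin.

**Contributions.** First, we give a verifier with expected cost at most $(2V+o(1))m^{-2}\log\log(1/m)$ on every finite MDP, together with a single-trajectory version. Second, we identify the exact local minimax constant at every model, including points where the loss is not differentiable. Third, we settle the sample-path question behind (1): the best constant is $8V$ at almost every kernel.

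Iterated-logarithm tests, doubly robust estimation, and variance-based allocation are established tools. Section 6 identifies what we take from each.

## 2 PROBLEM AND DATA

A model $M$ has $S$ states and $A\ge2$ actions. A *row* is a pair $i=(s_i,a_i)$. The set of rows is $\mathcal I$, and $d=SA$. Observing row $i$ returns an independent reward and successor $(R,S')$ from an arbitrary joint law $\nu_i$, with $R\in[0,1]$. Write $r_i$ for the mean reward and $P_i$ for the successor distribution. Known rewards correspond to $R=r_i$.

Fix a deterministic stationary incumbent $\pi$ and $\delta\in(0,1)$. Let $g^\pi(s)$ and $g^\star(s)$ be the incumbent's and the optimal long-run average rewards from $s$. The loss is $\Delta(M)=\max_s[g^\star(s)-g^\pi(s)]$.

**Verifiers.** For each tolerance $\varepsilon$, a verifier has a possibly randomized sampling rule and a stopping time $\tau(\varepsilon)\le\infty$, counted in new observations. Stopping means acceptance. The verifier is *valid* if

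$$\mathbb P_M\{\tau(\varepsilon)<\infty\}\le\delta\qquad\text{whenever }\Delta(M)>\varepsilon .$$

A fixed number of historical observations per row may be supplied free. Our lower bounds allow them, and our upper bounds do not use them.

**Access.** The stationary flows of $M$ form the polytope

$$\mathcal F(M)=\Big\{u\ge0:\ \sum_iu_i=1,\ \ \sum_au_{sa}=\sum_iu_iP_i(s)\ \text{ for all } s\Big\}.$$

Each access mode has a set $Q(M)$ of attainable sampling proportions.

- *Direct access* permits any row at any time, and $Q$ is the simplex.
- *Uniform access* cycles through the rows, and $Q=\{\mathbf 1/d\}$.
- *Trajectory access* permits only an action at the current state, with no resets, and $Q=\mathcal F(M)$. Cost statements in this mode assume that $M$ is communicating.

**Nearby models.** Let $\|M-M'\|$ be the largest difference, over rows and states $s$, between the expectations of $R$, $R^2$, $\mathbf 1\{S'=s\}$, and $R\mathbf 1\{S'=s\}$. The set $\mathcal N(M,x)$ contains the models within distance $x$ that have the same transition supports as $M$. The learner is not told these supports. Our cost scale is

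$$L_m=2m^{-2}\log\log(1/m).$$

Table 1: Small-margin stopping laws.

| Result | Models | Leading cost | Optimality |
|---|---|---|---|
| Anonymous (2026) | Full support, unique optimum | (1), pathwise | For one certificate |
| Theorem 4.1 | Every finite MDP | $VL_m$, in expectation | Among all verifiers, up to the factor $1-\delta$ |
| Theorem 5.1 | Full support, unique optimum | $4VL_m$, pathwise | At almost every kernel |

## 3 THE ACCEPTANCE THRESHOLD AND ITS VARIANCE

Let $\mathcal I^+=\mathcal I$, and let $\mathcal I^-$ contain the rows $(s,\pi(s))$. For a sign $\sigma$ and a potential $h\in\mathbb R^S$, put

$$B_i^\sigma(M,h)=\sigma r_i+P_i^\top h-h_{s_i}.$$

Linear-program duality (Puterman, 1994) gives

$$
G^\sigma(M):=\max\{\sigma r^\top u:\ u\in\mathcal F(M),\ \operatorname{supp}u\subseteq\mathcal I^\sigma\}
=\min_h\max_{i\in\mathcal I^\sigma}B^\sigma_i(M,h).
\tag{2}
$$

These are the two programs of Anonymous (2026) at exact knowledge. Their sum is

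$$\Gamma(M)=G^+(M)+G^-(M)=\max_sg^\star(s)-\min_sg^\pi(s).$$

We have $\Gamma\ge\Delta$, with equality on communicating models. On other models, the difference is unavoidable.

**Proposition 3.1 (No acceptance below the flow gap).** *If $\varepsilon<\Gamma(M)$, every valid verifier satisfies $\mathbb P_M\{\tau(\varepsilon)<\infty\}\le\delta$.*

*Proof idea.* An action that the incumbent never takes may lead, with undetectably small probability, to the best recurrent class. Appendix A gives the proof. □

We accordingly define the margin as $m=\varepsilon-\Gamma(M)$. For pairs $u=(u^+,u^-)$ and $h=(h^+,h^-)$, set

$$X_i^{u,h}(R,S')=\sum_\sigma u_i^\sigma\big(\sigma R+h^\sigma_{S'}-h^\sigma_{s_i}\big).$$

Let $\mathcal F_\star$ be the set of pairs of optimal flows in (2). For $u\in\mathcal F_\star$ and optimal potentials $h$, let $v_i(u)=\operatorname{Var}_{\nu_i}X_i^{u,h}$. By Lemma A.1, the choice of optimal potentials does not matter. With $0/0=0$, define

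$$
V(M)=\min_{u\in\mathcal F_\star}\ \min_{q\in Q(M)}\ \sum_i\frac{v_i(u)}{q_i}.
\tag{3}
$$

This is a convex program. It equals $\min_u(\sum_i\sqrt{v_i(u)})^2$ under direct access and $d\min_u\sum_iv_i(u)$ under uniform access.

**Comparison with the span weights.** Under the assumptions of (1), $X_i^{u,h}$ ranges over an interval of length at most $2w_i$, so $v_i\le w_i^2$. Direct access therefore gives

$$V\le\Big(\sum_iw_i\Big)^2\le\Big(\sum_iw_i^{2/3}\Big)^3.\tag{4}$$

The variance also credits cancellation on rows that the two policies share.

## 4 FROM A CHEAP ESTIMATE TO A VALID DECISION

The verifier works in epochs $k=1,2,\dots$, with schedule

$$\ell_k=\log(k+2),\qquad n_k=\lceil e^{k/\ell_k}\rceil,\qquad t_k=\sum_{j\le k}n_j,$$

$$\rho_k=\ell_k^{-1/4},\qquad e_k=n_k^{-2/5},\qquad \xi_k=n_k^{-1/5},\qquad y_k=\ell_k+2\log\ell_k .$$

*Window $k$* consists of the epochs $k/2<j\le k$, and $\bar n_k$ is the sum of their $n_j$. For any other sequence, a bar denotes its average over the window with weights $n_j/\bar n_k$.

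**Algorithm 1 (Scout–Audit, epoch $k$).**

1. *Pilot.* Collect $\lceil n_k^{9/10}\rceil$ fresh observations per row, with empirical model $\widehat M$.

2. *Relevant rows.* For each $\sigma$, put $i$ in $\widehat{\mathcal I}^\sigma$ if some $\xi_k$-optimal flow in the program $G^\sigma(\widehat M)$ has $u_i\ge\sqrt{\xi_k}$. Let $\widehat h^\sigma$ minimize $\|h\|_1$ subject to $|B_i^\sigma(\widehat M,h)-G^\sigma(\widehat M)|\le\xi_k$ on $\widehat{\mathcal I}^\sigma$.

3. *Design.* Let $(\widehat u,\widehat q)$ attain
$$\widehat V_k=\min\Big\{\sum_i\frac{\operatorname{Var}_{\widehat\nu_i}X_i^{u,\widehat h}}{q_i+\rho_k}:\ q\in Q(\widehat M),\ u^\sigma\in\mathcal F(\widehat M),\ \operatorname{supp}u^\sigma\subseteq\widehat{\mathcal I}^\sigma\Big\}.$$
If a program in Step 2 or 3 is infeasible, set $\widehat u,\widehat h,\widehat V_k$ to zero and take any $\widehat q\in Q(\widehat M)$. Put $H_k=\sum_\sigma(1+\|\widehat h^\sigma\|_1)$ and $V_k=\widehat V_k+3de_kH_k^2/\rho_k$.

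4. *Collection.* From row $i$, collect $\lceil n_k(\widehat q_i+\rho_k)\rceil$ scout observations and $\lceil\rho_kn_k\rceil$ separate audit observations. Let $Y_k$ be the sum over rows of this epoch's scout averages of $X_i^{\widehat u,\widehat h}$.

5. *Alarm.* Define
$$b_k(y)=\sqrt{\frac{2\bar V_ky}{\bar n_k}}+\frac{y\max_{k/2<j\le k}H_j}{\rho_k\bar n_k},\qquad W_k=\bar Y_k+b_k(y_k)+2t_k^{-1/2}.$$
Raise an alarm if $W_k\le\varepsilon$, and let $J_k$ count all alarms so far. Set $\alpha_k=\delta/[2k(k+1)]$. If this epoch has an alarm, add $\delta/[2J_k(J_k+1)]$ to $\alpha_k$.

6. *Audit.* Let $\widetilde M_k$ be the empirical model of all audit data, which contain $N_k\ge\rho_kt_k$ observations per row. Put $\beta_k=\sqrt{\log(4d(S+1)/\alpha_k)/(2N_k)}$. Accept if
$$U_k:=\sum_\sigma\min_h\Big\{\max_{i\in\mathcal I^\sigma}B_i^\sigma(\widetilde M_k,h)+\beta_k(1+\|h\|_1)\Big\}\le\varepsilon .$$

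An epoch solves $O(d)$ linear programs and one second-order cone program, all of polynomial size. We assume exact solutions with a fixed measurable tie rule. Sampling does not depend on $\varepsilon$. Appendix B.4 specifies collection along a trajectory.

### 4.1 FROM ALARMS TO VERIFICATION TIME

For a verifier $\tau$ and $K\ge0$, define its local risk at $M$ by

$$\mathcal R_K(\tau)=\limsup_{m\downarrow0}\ \sup_{M'\in\mathcal N(M,Km)}\frac{\mathbb E_{M'}\,\tau(\Gamma(M')+m)}{L_m}.$$

**Theorem 4.1 (Exact leading cost).** *Scout–Audit is valid. For every finite MDP $M$ and each access mode, with $M$ communicating in the trajectory mode, the following hold.*

*(a) Scout–Audit has $\mathcal R_K\le V(M)$ for every $K\ge0$. In particular,*

$$\mathbb E_M\,\tau(\Gamma(M)+m)\le\big(2V(M)+o(1)\big)\frac{\log\log(1/m)}{m^2}.$$

*(b) For all sufficiently large $K$,*

$$\inf_{\tau\text{ valid}}\mathcal R_K(\tau)=(1-\delta)V(M).$$

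*Proof idea.* The scout raises an alarm by time approximately $VL_m$. It raises only $O((\log\log(1/m))^2)$ earlier alarms on average, so the audit can pass with a vanishing share of the data. For the converse, we move from $M$ in the direction that lowers $\Gamma$ fastest per unit of information. Early acceptance at many scales along this line would exceed the error budget at $M$. Appendices C and D give the proofs. □

The factor $1-\delta$ comes from the option of accepting by a coin toss before seeing data. The neighborhood in (b) rules out a verifier tailored to one model, which could read $m$ directly from $\varepsilon$.

**Ties do not multiply the leading cost.** Take one state, an incumbent with reward zero, and $A-1$ challengers with Bernoulli$(1/2)$ rewards. Direct access gives $V=1/4$, so the cost is at most $(\frac12+o(1))m^{-2}\log\log(1/m)$ for every fixed $A$.

Compare this with the characteristic time $T^\star$, defined by

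$$1/T^\star=\sup_q\inf_{\Delta(M')>\varepsilon}\sum_iq_i\mathrm{KL}(\nu_i\|\nu_i').$$

Raising the mean of the least-sampled challenger shows that $T^\star\ge(1-o(1))(A-1)/(2m^2)$. Thus $T^\star\log\log(1/m)$ overstates the cost by a factor of at least $A-1$.

## 5 FIXED MODELS AND SAMPLE PATHS

Statement (1) fixes the model and follows one sample path through all small margins. Such a bound must also survive rare unfavorable fluctuations, which a small audit cannot absorb. We add a second way to accept.

For the design chosen in epoch $j$, put

$$\mu_j(M'')=\sum_i\mathbb E_{\nu_i''}X_i^{\widehat u,\widehat h},\qquad D_j=\sup\big\{\Gamma(M'')-\mu_j(M''):\ \|M''-\widehat M\|\le e_j\big\}.$$

The *extended rule* runs Scout–Audit at level $\delta/2$. It also accepts when $k\ge k_\delta$ and $W_k+\bar D_k\le\varepsilon$. The integer $k_\delta$ depends only on $S,A,\delta$ and is given in Appendix C.2.

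Call a model *regular* if all transition probabilities are positive and the optimal deterministic policy is unique.

**Theorem 5.1 (Sharp constants at a fixed model).**

*(a) The extended rule is valid and satisfies Theorem 4.1(a). On every regular model, almost surely,*

$$\limsup_{m\downarrow0}\frac{\tau(\Gamma(M)+m)}{L_m}\le4V(M).$$

*(b) Fix known rewards. Let $\tau$ be any verifier that is valid on the regular models with these rewards and is jointly measurable in the tolerance and the data. For Lebesgue-almost every regular kernel,*

$$\limsup_{m\downarrow0}\frac{\mathbb E_M\,\tau(\Gamma(M)+m)}{L_m}\ge(1-\delta)V(M).$$

*If its sampling rule does not depend on the tolerance, then for almost every regular kernel, on an event of probability at least $1-\delta$,*

$$\limsup_{m\downarrow0}\frac{\tau(\Gamma(M)+m)}{L_m}\ge4V(M).$$

*Key argument.* Premature acceptance and late acceptance must both be summable over scales. A model halfway between the truth and the threshold must therefore be distinguished from at least one of them. Halving the distance multiplies the cost by four. Appendices C.2 and D.4 give the proofs. □

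By (4), the ratio of the extended rule's stopping time to (1) is almost surely at most $(1+o(1))\log\log(1/m)/\log(1/m)$.

## 6 RELATED WORK AND IMPLICATIONS

The closest work is Anonymous (2026). We take from it the fixed-incumbent problem, the small-margin limit, and the use of separate potentials. Our audit is a penalized form of its certificate. Prior-free stopping for average-reward policy identification appears in Tuynman et al. (2024).

Farrell (1964) established the sharp iterated-logarithm law for one-parameter tests, and Robbins & Siegmund (1974) analyzed the sample sizes of power-one tests. Agrawal et al. (2025) treat general composite hypotheses for one data stream. With several sources, optimal constants are known as $\delta\downarrow0$ (Garivier & Kaufmann, 2016; Degenne & Serré, 2026), including for discounted policy testing under static sampling (Ariu et al., 2026). The example in Section 4.1 shows that the small-margin limit has a different constant.

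The principle that the iterated logarithm need be paid only once comes from best-arm identification. It was developed by Chen et al. (2017) and proved up to universal constants by Aronow et al. (2026). Their lower bounds also compare disjoint ranges of sample sizes under a common law. Separating exploration from verification appears in Karnin (2016).

The scout is a doubly robust average-reward estimator (Liao et al., 2022) with Neyman allocation. Refitting such estimators under nonunique optima follows Luedtke & van der Laan (2016). Our almost-everywhere argument adapts the translation method of Bahadur (1964). The contribution here is the alarm-indexed audit and the resulting exact sequential constants under adaptive design, ties, and navigation.

## 7 CONCLUSION

At a small margin, the leading cost of verification is the cost of discovering how small the margin is. Program (3) measures this cost on every finite MDP, and a sparse audit turns the discovery into a valid decision. On regular models, demanding the bound along an entire sample path costs a further factor of four.

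## A LOCAL GEOMETRY OF STATIONARY FLOWS

Throughout the appendices, $C$ and the constants in $O(\cdot)$ may depend on the reference model $M$ and on fixed parameters. They do not depend on the epoch, the margin, or the nearby true model $M'$.

A *class* is a set $c$ of rows, at most one per state, whose states are closed and irreducible under those rows. Classes depend only on transition supports. Let $u^c(M)$ be the stationary distribution of $c$, placed on its rows.

Call $c\subseteq\mathcal I^\sigma$ *$\sigma$-optimal* if $u^c(M)$ attains $G^\sigma(M)$, and let $\mathcal I^\sigma_\star$ be the union of these classes. Flow balance gives

$$\sum_iu_iB_i^\sigma(M,h)=\sigma r^\top u\qquad(u\in\mathcal F(M),\ h\in\mathbb R^S).\tag{5}$$

Let $x_0$ be half the smallest positive transition probability of $M$.

**Lemma A.1.**

*(a) Every flow of any model is a mixture of at most $d$ vectors $u^c$, with each $c$ inside its support. On $\mathcal N(M,x_0)$, each $u^c$ is smooth and Lipschitz in the transition probabilities, and each $G^\sigma$ is Lipschitz.*

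*(b) Every optimal potential satisfies*

$$B_i^\sigma(M,h)=G^\sigma(M)\qquad(i\in\mathcal I_\star^\sigma).\tag{6}$$

*Every class inside $\mathcal I_\star^\sigma$ is $\sigma$-optimal. All solutions of (6) give the same variances $v_i(u)$ for $u\in\mathcal F_\star$.*

*(c) Every $M'\in\mathcal N(M,x_0)$ has optimal potentials with $\|h\|_1\le C$.*

*Proof.* **Step 1: Decompose a flow.** By balance, supported rows lead only to states of positive mass. Choose one supported row at each such state, and take a recurrent class $c$ of the resulting chain. Subtract the largest multiple of $u^c$ that leaves a nonnegative vector. Balance is preserved and the support shrinks, so at most $d$ repetitions exhaust the flow.

Each $u^c$ solves a nonsingular linear system. The kernels of $\mathcal N(M,x_0)$ lie in a compact convex set with fixed support, so $u^c$ is smooth and Lipschitz there. Finally, $G^\sigma$ is a maximum of finitely many functions $\sigma r^\top u^c$.

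**Step 2: Use complementary slackness.** An optimal potential has $B_i^\sigma\le G^\sigma$ on $\mathcal I^\sigma$. Applying (5) to an optimal class forces equality on its rows, which is (6). Conversely, (5) and (6) show that every class inside $\mathcal I^\sigma_\star$ is optimal.

The difference of two solutions of (6) is harmonic on each optimal class, hence constant on it. If $u_i^\sigma>0$, both $s_i$ and $S'$ lie in such a class, so $X_i^{u,h}$ is unchanged.

**Step 3: Bound a potential.** Among the nonnegative optimal potentials of $M'$, choose $h$ with the least sum. Call $i\in\mathcal I^\sigma$ *tight* if $B_i^\sigma(M',h)=G^\sigma(M')$. Let $\mathcal X$ contain the states from which no path of tight rows, possibly empty, reaches $\{h=0\}$.

Tight rows at states of $\mathcal X$ lead only into $\mathcal X$. Lowering $h$ slightly on $\mathcal X$ therefore keeps these rows tight and keeps slack rows feasible. It cannot increase $B_i^\sigma$ at other states. Minimality forces $\mathcal X=\varnothing$.

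Following shortest tight paths now reaches $\{h=0\}$ in expected time at most $Sx_0^{-S}$. Along tight rows, $h_{s_i}\le1+P_i'^\top h$. Hence $0\le h\le Sx_0^{-S}$. □

*Proof of Proposition 3.1.* Take a $+$-optimal class $c$. At every state outside $c$, modify one non-incumbent action so that it jumps into $c$ with probability $\theta>0$ and otherwise behaves as before.

The incumbent's gains are unchanged, while gain $G^+(M)$ is now attainable from every state. The modified model thus has loss at least $\Gamma(M)>\varepsilon$. Under it, acceptance by any time $t$ has probability at most $\delta$. Let $\theta\downarrow0$ and then $t\to\infty$. □

## B THE SCOUT, THE AUDIT, AND THEIR COST

### B.1 Streams and schedule

The purpose of each observation is chosen before it is seen. We may therefore generate the data from independent streams, one for each row, epoch, and purpose. These streams define the statistics of all epochs, whether or not an epoch is reached. For an empirical model $\widehat M$ with $N$ observations per row of $M'$, Hoeffding's inequality gives

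$$\mathbb P\{\|\widehat M-M'\|>x\}\le4d(S+1)e^{-2Nx^2}.\tag{7}$$

On $x\ge1$, the derivative of $x/\log(x+2)$ is positive and asymptotic to $1/\log x$. Hence $n_k$ is nondecreasing, outgrows every power of $k$, and satisfies $n_{k+1}/n_k\to1$. Also $n_j\le k^{-3+o(1)}n_k$ for $j\le k-3\ell_k^2$. Since $n_k\le t_k\le kn_k$, for large $k$ we have

$$t_{k+1}\sim t_k\sim\bar n_k,\qquad\log\log t_k\sim\ell_k,\qquad t_j\le t_k/k\quad(j\le k-3\ell_k^2).\tag{8}$$

### B.2 Validity and accuracy of the audit

Let $M'$ be the true model and $E_k=\|\widetilde M_k-M'\|$. For every $h$,

$$|B_i^\sigma(\widetilde M_k,h)-B_i^\sigma(M',h)|\le E_k(1+\|h\|_1).$$

By (2), $E_k\le\beta_k$ implies $U_k\ge\Gamma(M')\ge\Delta(M')$.

Condition on all pilot and scout streams. The levels $\alpha_k$ become constants with sum at most $\delta$, and the audit data keep their law. By (7), $E_k>\beta_k$ has conditional probability at most $\alpha_k$. A union bound proves that Scout–Audit is valid.

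For $M'\in\mathcal N(M,x_0)$, substituting the potentials of Lemma A.1(c) also gives

$$U_k\le\Gamma(M')+C(E_k+\beta_k).\tag{9}$$

### B.3 Bias and fluctuation of the scout

Call pilot $j$ *accurate* if its empirical model is within $e_j$ of the true model $M'$. Abbreviate $\mu_j=\mu_j(M')$.

**Lemma B.1 (Fluctuation under any model).** *If all pilots in window $k$ are accurate, then for every $y>0$,*

$$\mathbb P\{|\bar Y_k-\bar\mu_k|>b_k(y)\mid\text{pilots}\}\le2e^{-y}.$$

*Proof.* Up to a constant, $X_i^{\widehat u,\widehat h}$ is a linear combination of $R$ and the successor indicators. Its coefficients have absolute sum at most $H_j$, which also bounds its range. After the constant is removed, its pilot and true second moments differ by at most $e_jH_j^2$. Its squared means differ by at most $2e_jH_j^2$. Thus $\operatorname{Var}(Y_j\mid\text{pilots})\le V_j/n_j$.

Given the pilots, $\bar Y_k-\bar\mu_k$ is a sum of independent centered terms. Their total variance is at most $s^2=\bar V_k/\bar n_k$, and each is bounded by $b=\max_jH_j/(\rho_k\bar n_k)$. By Bernstein's inequality, such a sum exceeds $\sqrt{2s^2y}+by$ in absolute value with probability at most $2e^{-y}$. □

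Let $\mathcal E_k$ be the event that all pilots in window $k$ are accurate and $|\bar Y_k-\bar\mu_k|\le b_k(y_k)$. Under every model,

$$\mathbb P(\mathcal E_k^c)\le p_k:=2e^{-y_k}+4d(S+1)\sum_{k/2<j\le k}e^{-2n_j^{1/10}}=O\Big(\frac1{k\ell_k^2}\Big).\tag{10}$$

In particular, $\sum_kp_k<\infty$.

**Lemma B.2 (The scout near a reference model).** *There is $k_0$ such that the following holds for $k\ge k_0$, $0\le x\le e_k$, and $M'\in\mathcal N(M,x)$. If all pilots in window $k$ are accurate, then*

$$\Gamma(M)-Cx-t_k^{-1/2}\le\bar\mu_k\le\Gamma(M')+t_k^{-1/2},$$

$$b_k(y)\le\big(\sqrt{2V(M)}+o(1)\big)\sqrt{y/t_k}\qquad(0<y\le y_k).$$

*The $o(1)$ term is a deterministic sequence in $k$.*

*Proof.* Fix $j$ in the window. For large $k$, an accurate pilot has the true supports, so $\widehat M\in\mathcal N(M,2e_j)$.

**Step 1: Identify the relevant rows.** Every $\sigma$-optimal class of $M$ is $O(e_j)$-optimal in $\widehat M$, and its positive occupancies are bounded away from zero. Since $e_j=o(\xi_j)$, its rows belong to $\widehat{\mathcal I}^\sigma$.

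All other classes in $\mathcal I^\sigma$ fall short by a fixed positive amount. A $\xi_j$-optimal flow gives them total weight $O(\xi_j)<\sqrt{\xi_j}$. Hence $\widehat{\mathcal I}^\sigma=\mathcal I_\star^\sigma$.

**Step 2: Control the potentials.** By (6), a fixed optimal potential of $M$ is feasible in Step 2 of the algorithm. Thus $H_j\le C$. Moreover, $\widehat h^\sigma$ satisfies the fixed consistent linear system (6) with residual $O(\xi_j)$. It therefore lies within $O(\xi_j)$ of an exact solution.

**Step 3: Bound the variance.** Take $(u,q)$ attaining (3). Transfer each $u^\sigma$ to $\widehat M$ by keeping its class weights. Transfer $q$ in the same way under trajectory access, and leave it unchanged otherwise. The result is feasible for the design program.

By Step 2 and Lemma A.1, its numerators are $v_i(u)+O(\xi_j)$. Its denominators are at least $q_i+\rho_j/2$. Hence $V_j\le V(M)+O(\xi_j/\rho_j)$. Together with (8) and $H_j\le C$, this proves the bound on $b_k$.

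**Step 4: Bound the bias.** Let $M''\in\mathcal N(\widehat M,e_j)$. Write $\widehat u^\sigma=\sum_c\lambda_cu^c(\widehat M)$. By Step 1 and Lemma A.1(b), all these classes are $\sigma$-optimal for $M$. Put $u''^\sigma=\sum_c\lambda_cu^c(M'')$. Both flows have mass one, so (5) gives

$$
\mu_j(M'')-\sum_\sigma\sigma\,r''^\top u''^\sigma
=\sum_{\sigma,i}(\widehat u_i^\sigma-u_i''^\sigma)\big[B_i^\sigma(M'',\widehat h^\sigma)-G^\sigma(\widehat M)\big]
=O(e_j\xi_j)=O(n_j^{-3/5}).
\tag{11}
$$

Here only rows of $\mathcal I^\sigma_\star$ contribute, and on them the bracket is $O(\xi_j)$.

Take $M''=M'$. The subtracted sum in (11) lies between $\Gamma(M)-Cx$ and $\Gamma(M')$. The window average of the error is $O(k\bar n_k^{-3/5})=o(t_k^{-1/2})$. □

### B.4 Realizing the requests

Under trajectory access, fill the pilot using uniformly random actions. Next write $\widehat q=\sum_c\lambda_cu^c(\widehat M)$ as in Lemma A.1(a). For each $c$, act randomly until one of its states is reached. Then follow its actions for $\lceil\lambda_cn_k\rceil$ steps, using any fixed action outside $c$. Finally, act randomly until all scout and audit requests are filled. Each observation fills an open request for its row if one exists, and is otherwise discarded.

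**Lemma B.3 (Cost of an epoch).** *In each access mode, uniformly over $M'\in\mathcal N(M,x_0)$, the number $Z_k$ of observations in epoch $k$ satisfies*

$$\mathbb E\big[(Z_k-(1+C\rho_k)n_k)_+\mid\text{earlier epochs}\big]\le Cn_k^{9/10}.$$

*Proof.* For direct access, add the requests. For uniform access, every row has the same request, so the same count applies.

For trajectory access, communication and the lower bound $x_0$ on positive probabilities give a uniform geometric tail for the time until random actions produce a specified row. Wait for $x$ missing observations one at a time. The total time is at most $Cx$ plus a martingale term of mean absolute value $O(\sqrt x)$. In particular, the pilot and the class entrances have expected cost $O(n_k^{9/10})$. The class runs cost at most $n_k+d$.

For large $k$ and an accurate pilot, every selected class is a class of $M'$. The Poisson equation for a row indicator on that class has a uniformly bounded solution. It expresses the visit count as $\lambda_cn_ku_i^c(M')+O(1)$ plus a martingale with bounded increments. The total shortfall from $n_k\widehat q$ therefore has mean $O(\sqrt{n_k}+n_ke_k)$.

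An inaccurate pilot leaves a shortfall of at most $n_k$ and has probability $O(e^{-2n_k^{1/10}})$. The final phase must supply the shortfall and at most $2d(\rho_kn_k+1)$ further observations. The waiting-time bound completes the proof, with finitely many initial epochs absorbed into $C$. □

## C UPPER BOUNDS ON VERIFICATION TIME

### C.1 Proof of Theorem 4.1(a)

Fix $K$ and $\eta>0$. Let $M'\in\mathcal N(M,Km)$, $\varepsilon=\Gamma(M')+m$, $\ell=\log\log(1/m)$, and $V=V(M)$. Write $\kappa$ for the accepting epoch.

Let $k_1$ be the first $k$ with $t_k\ge(V+\eta)L_m$. By (8), $t_{k_1}\sim(V+\eta)L_m$ and $\ell_{k_1}\sim\ell$. For small $m$ we have $Km\le t_{k_1}^{-2/5}$, so Lemma B.2 applies with $x=Km$ at all epochs from $k_0$ to $k_1$.

**Step 1: An alarm occurs on time.** Apply Lemma B.1 with $y=\log\ell$. Except with probability $p_{k_1}+2/\ell=O(1/\ell)$,

$$W_{k_1}\le\Gamma(M')+b_{k_1}(\log\ell)+b_{k_1}(y_{k_1})+3t_{k_1}^{-1/2}\le\Gamma(M')+m\Big(\sqrt{\tfrac V{V+\eta}}+o(1)\Big)\le\varepsilon .$$

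**Step 2: Few alarms precede it.** Let $k_0\le j\le k_1-3\ell_{k_1}^2$. On $\mathcal E_j$, Lemma B.2 and (8) give

$$W_j\ge\bar\mu_j+2t_j^{-1/2}\ge\Gamma(M)-Cm+\sqrt{k_1/t_{k_1}}.$$

Now $k_1=e^{(1+o(1))\ell}$ and $m^2t_{k_1}=O(\ell)$, so the square root divided by $m$ diverges. Since $\varepsilon\le\Gamma(M)+Cm$, epoch $j$ has no alarm on $\mathcal E_j$.

By (10), $\mathbb EJ_{k_1}\le C\ell^2$. Markov's inequality gives $J_{k_1}\le\ell^3$ except with probability $O(1/\ell)$.

**Step 3: The audit passes.** We have $m^2N_{k_1}\ge\ell^{3/4}/C$. On the events of Steps 1 and 2, $\log(1/\alpha_{k_1})=O(\log\ell)$, so $\beta_{k_1}=o(m)$. By (9), failure then requires $E_{k_1}>m/C$. By (7), this has probability at most $Ce^{-\ell^{3/4}/C}$. Hence

$$\mathbb P(\kappa>k_1)\le C/\ell .$$

**Step 4: Control the tail.** Put $z_k=m^2t_k$, and let $k_2$ be the first $k$ with $z_k\ge\ell^{3/2}$. For $k\ge k_2$, (8) gives $\ell_k\le C(\ell+\log z_k)\le Cz_k^{2/3}$. Therefore $m^2N_k\ge z_k^{5/6}/C$.

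Even without an alarm, $\log(1/\alpha_k)\le C\ell_k$. It follows that $\beta_k^2/m^2\le Cz_k^{-1/6}=o(1)$ uniformly in $k\ge k_2$. Equations (7) and (9) yield

$$\mathbb P(\kappa>k)\le C\exp(-z_k^{5/6}/C)\qquad(k\ge k_2).$$

**Step 5: Sum the costs.** The event $\{\kappa\ge k\}$ is determined by earlier epochs. By Lemma B.3, the conditional mean cost of epoch $k$ is at most $(1+o(1))n_k$ as $k\to\infty$. Using $n_{k+1}\le Cn_k$ and comparing the tail sum with an integral,

$$\mathbb E\tau\le(1+o(1))t_{k_1}+\frac{Ct_{k_2}}\ell+C\int_0^\infty e^{-(m^2t)^{5/6}/C}\,dt .$$

The last two terms are $O(m^{-2}\sqrt\ell)=o(L_m)$. All bounds are uniform in $M'$. Let $\eta\downarrow0$. □

### C.2 Proof of Theorem 5.1(a)

**Step 1: Check validity.** Choose $k_\delta$ so that $\sum_{k\ge k_\delta}p_k\le\delta/2$. On $\mathcal E_k$, the true model is admissible in every supremum $D_j$ of the window. Its flow gap is therefore at most $\bar\mu_k+\bar D_k\le W_k+\bar D_k$. The added rule errs with probability at most $\delta/2$. It can only shorten the run, so Theorem 4.1(a) persists.

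**Step 2: Bound the remainder.** Let the true model $M$ be regular. By Borel–Cantelli, $\mathcal E_k$ almost surely holds for all large $k$. Every $M''$ admissible in $D_j$ then has full support and the same unique optimal policy as $M$. The subtracted sum in (11) equals $\Gamma(M'')$, so $D_j=O(n_j^{-3/5})$ and $\bar D_k\le t_k^{-1/2}$. Lemma B.2 with $x=0$ gives

$$W_k+\bar D_k\le\Gamma(M)+2b_k(y_k)+4t_k^{-1/2}\le\Gamma(M)+\big(\sqrt{8V}+o(1)\big)\sqrt{\ell_k/t_k}.$$

For every $\eta>0$ and all small $m$, acceptance thus occurs by the first epoch with $t_k\ge(4V+\eta)L_m$.

**Step 3: Count observations.** Lemma B.3 shows that $\sum_k(Z_k/n_k-1-C\rho_k)_+$ has finite mean. Its terms tend to zero almost surely, so $\sum_{j\le k}Z_j\le(1+o(1))t_k$. Use (8) and let $\eta\downarrow0$. □

## D LOWER BOUNDS FOR ALL VALID VERIFIERS

For bounded functions $f=(f_i)$ with $\mathbb E_{\nu_i}f_i=0$, define $M_\theta$ by $d\nu_i^\theta=(1-\theta f_i)\,d\nu_i$ for small $|\theta|$. This perturbation preserves supports and known rewards. Put

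$$I(f)=\max_{q\in Q(M)}\sum_iq_i\,\mathbb E_{\nu_i}f_i^2 .$$

### D.1 The direction of steepest descent

**Lemma D.1.** *If $V(M)>0$, there is an $f$ with $I(f)\le1/V(M)$ such that, as $\theta\downarrow0$,*

$$\Gamma(M_\theta)=\Gamma(M)-\theta+O(\theta^2),\qquad\Gamma(M_{-\theta})>\Gamma(M).$$

*Proof.* **Step 1: Dualize the variance program.** Fix optimal potentials $h$. Let each $f_i$ range over the centered linear combinations of $R$ and the successor indicators, viewed in $L^2(\nu_i)$. Completing squares gives

$$\sum_i\frac{v_i(u)}{q_i}=\sup_f\sum_i\mathbb E_{\nu_i}\big[2X_i^{u,h}f_i-q_if_i^2\big],$$

including when some $q_i$ vanish. The expression under the supremum is continuous, concave in $f$, and affine in $(u,q)$ on a compact convex set. Under these conditions, the minimum and supremum may be exchanged (Sion, 1958). Hence

$$V=\sup_f\,[2\chi(f)-I(f)],\qquad\chi(f)=\min_{u\in\mathcal F_\star}\sum_i\mathbb E_{\nu_i}[X_i^{u,h}f_i].$$

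The set $Q(M)$ contains a strictly positive vector, so $I$ grows quadratically and the supremum is attained. At a maximizer, $\chi>0$ and $V=2\chi-I\le\chi^2/I$. Dividing $f$ by $\chi$ gives $\chi(f)=1$ and $I(f)\le1/V$.

**Step 2: Expand the flow gap.** For a $\sigma$-optimal class $c$, (5) and (6) show that its signed gain in $M_\theta$ equals

$$G^\sigma(M)-\theta\sum_iu_i^c(M_\theta)\,\mathbb E_{\nu_i}\big[f_i\,(\sigma R+h^\sigma_{S'})\big].$$

Replacing $u^c(M_\theta)$ by $u^c(M)$ changes this by $O(\theta^2)$. Other classes stay suboptimal for small $|\theta|$. Therefore

$$\Gamma(M_\theta)=\Gamma(M)+\max_{u\in\mathcal F_\star}\Big\{-\theta\sum_i\mathbb E_{\nu_i}[X_i^{u,h}f_i]\Big\}+O(\theta^2).$$

Both claims follow from $\chi(f)=1$. □

### D.2 Counting scales

Fix $f$ and $v>0$ with $vI(f)<1$. For large $j$, put

$$\theta_j=1/j!,\qquad T_j=\lceil2v\,\theta_j^{-2}\log j\rceil\sim vL_{\theta_j}.$$

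Fix a sampling rule and continue it after stopping. Let $\mathcal G_j$ be generated by the random seed, the history, and the first $T_j$ observations. Write $\mathbb P_\theta$ for the law under $M_\theta$.

**Lemma D.2.** *There are $\gamma\in(0,1)$ and $\zeta_j\to0$ with the following properties.*

*(i) On $\mathcal G_{j-1}$, the laws $\mathbb P_0,\mathbb P_{\theta_j},\mathbb P_{2\theta_j}$ are within total variation $\zeta_j$ of one another.*

*(ii) For $\Omega\in\mathcal G_j$, we have $\mathbb P_{\theta_j}(\Omega\mid\mathcal G_{j-1})\le j^\gamma\,\mathbb P_0(\Omega\mid\mathcal G_{j-1})+\zeta_j$.*

*(iii) Suppose $\mathbb P_0(\tau<\infty)\le\delta$, and put $F_j=\mathbb P_{\theta_j}(\tau\le T_j\mid\mathcal G_{j-1})$. The Cesàro averages of each sequence*

$$\varphi_j^1=\mathbb P_{\theta_j}(\tau\le T_j),\qquad\varphi_j^2=\mathbb P_{2\theta_j}(F_j\ge1/2)$$

*have limit superior at most $\delta$.*

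*Proof.* **Step 1: Earlier data are uninformative.** On $\mathcal G_{j-1}$, the relative entropies are $O(\theta_j^2T_{j-1})=O(j^{-2}\log j)$. Pinsker's inequality gives (i).

**Step 2: Bound the information in one block.** Let $\iota_i=\mathbb E_{\nu_i}f_i^2$, and let $i_t$ be the row sampled at time $t$. Work under $\mathbb P_{\theta_j}$ given $\mathcal G_{j-1}$, and sum over $T_{j-1}<t\le T_j$. Under direct or uniform access, $\sum_t\iota_{i_t}\le I(f)T_j+O(1)$.

Under trajectory access, the duality in (2) with rewards $\iota$ supplies $h$ with $\iota_i+P_i^\top h-h_{s_i}\le I(f)$. Telescoping gives the same bound with two additional terms. One is $O(\theta_jT_j)$, and the other is a martingale of variance $O(T_j)$.

Each log-likelihood increment $\log(1-\theta_jf_{i_t})$ is $O(\theta_j)$ and has conditional mean $\theta_j^2\iota_{i_t}/2+O(\theta_j^3)$. The block's log-likelihood ratio $\Lambda$ is therefore at most $(vI(f)+o(1))\log j$ plus a centered term of variance $O(\log j)$.

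Choose $\gamma\in(vI(f),1)$. By Chebyshev's inequality, $\Lambda>\gamma\log j$ has conditional probability $O(1/\log j)$, uniformly in the past. Changing measure on the complement proves (ii).

**Step 3: Share the error budget.** Let $\omega_j=\mathbb P_{\theta_j}(T_{j-1}<\tau\le T_j)$. These events are disjoint, so (ii) gives

$$\sum_{j\le n}\omega_j\le n^\gamma\delta+\sum_{j\le n}\zeta_j=o(n).$$

By (i), $\mathbb P_{\theta_j}(\tau\le T_{j-1})\le\delta+\zeta_j$. Thus $\varphi_j^1\le\delta+\zeta_j+\omega_j$. Markov's inequality on $\{\tau>T_{j-1}\}$, followed by (i), gives $\varphi_j^2\le\delta+2\zeta_j+2\omega_j$. □

### D.3 Proof of Theorem 4.1(b)

**Step 1: Approach the infimum.** Let $0<\delta'<\delta$. Accept immediately with probability $\delta-\delta'$, and otherwise run Scout–Audit at level $\delta'$. This verifier is valid and has risk at most $(1-\delta+\delta')V$. Let $\delta'\downarrow0$.

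**Step 2: Bound every verifier.** We may assume $V>0$. Take $f$ from Lemma D.1, $0<v<V$, and $\varepsilon=\Gamma(M)$. By Proposition 3.1, acceptance has probability at most $\delta$ under $M_{-\theta}$. Letting $\theta\downarrow0$ at each finite horizon gives the same bound under $M$.

Lemma D.2(iii) now yields $\liminf_j\mathbb P_{\theta_j}(\tau(\varepsilon)\le T_j)\le\delta$. The model $M_{\theta_j}$ has margin $m_j\sim\theta_j$. For $K\ge2\max_i\|f_i\|_\infty$, it eventually belongs to $\mathcal N(M,Km_j)$. Since $T_j\sim vL_{m_j}$, we obtain $\mathcal R_K(\tau)\ge(1-\delta)v$. Let $v\uparrow V$. □

### D.4 Proof of Theorem 5.1(b)

Identify a model with its kernel $P$. The regular kernels form a relatively open set on which $\Gamma=\Delta$ is smooth.

**Step 1: Localize.** Fix a rational $v_0>0$ and a regular $P_0$ with $V(P_0)>v_0$. Choose $v\in(v_0,V(P_0))$, take $f$ from Lemma D.1 at $P_0$, and set $z_i(s)=f_i(s)P_{0,i}(s)$. Then $z$ has zero row sums and $\partial_z\Gamma(P_0)=1$.

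At a nearby $P$, the line $P-\theta z$ corresponds to the functions $z_i(s)/P_i(s)$. Their information $I_P$ is continuous in $P$. On a small open ball $\mathcal B$ around $P_0$,

$$vI_P<1,\qquad\partial_z\Gamma(P)>0,\qquad v\,(\partial_z\Gamma(P))^2>v_0 .$$

**Step 2: Translate the boundary model.** For $P\in\mathcal B$, validity at $P+\theta z$ and the finite-horizon limit give $\mathbb P_P\{\tau(\Gamma(P))<\infty\}\le\delta$. Apply Lemma D.2(iii) to this stopping time. Call the resulting sequences $\varphi_j^a(P)$ for $a=1,2$, and set them to zero outside $\mathcal B$.

For measurable $\mathcal X\subseteq\mathcal B$, continuity of translation in $L^1$ gives

$$\int_{\mathcal X}\varphi_j^a(P+a\theta_jz)\,dP\le\int_{\mathcal X}\varphi_j^a(P)\,dP+o(1).$$

Average over $j$. Apply Fatou's lemma on the left and its reverse form on the right. Since $\mathcal X$ is arbitrary, almost every $P\in\mathcal B$ satisfies

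$$\liminf_{n\to\infty}\frac1n\sum_{j\le n}\varphi_j^a(P+a\theta_jz)\le\delta\qquad(a=1,2).\tag{12}$$

Fix such a $P$ as the true kernel.

**Step 3: Bound the mean.** For $a=1$, the summand in (12) is $\mathbb P_P\{\tau(\Gamma(P)+m_j)\le T_j\}$, where $m_j=\Gamma(P+\theta_jz)-\Gamma(P)$. Since $T_j/L_{m_j}\to v(\partial_z\Gamma(P))^2>v_0$, we obtain

$$\limsup_{m\downarrow0}\mathbb E_P\tau(\Gamma(P)+m)/L_m\ge(1-\delta)v_0 .$$

**Step 4: Bound the sample path.** Suppose that sampling does not depend on the tolerance, so all stopping times share one filtration. Put

$$\Omega_j=\{\tau(\Gamma(P+2\theta_jz))>T_j\},\qquad F_j=\mathbb P_{P+\theta_jz}(\Omega_j^c\mid\mathcal G_{j-1}).$$

For $a=2$, the summand in (12) is $\mathbb P_P(F_j\ge1/2)$. Apply Lemma D.2(ii) at $P$ with the direction reversed. For large $j$,

$$\mathbb P_P(\Omega_j\mid\mathcal G_{j-1})\ge\tfrac14j^{-\gamma}\,\mathbf 1\{F_j<1/2\}.$$

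Let $\Omega_{\rm fin}$ be the event that only finitely many $\Omega_j$ occur. By Lévy's conditional Borel–Cantelli lemma, the left side is almost surely summable on $\Omega_{\rm fin}$. Because $\gamma<1$, the indices with $F_j\ge1/2$ then have density one. Fatou's lemma and (12) give $\mathbb P_P(\Omega_{\rm fin})\le\delta$.

The margins in $\Omega_j$ are asymptotic to $2\theta_j\partial_z\Gamma(P)$. Outside $\Omega_{\rm fin}$, it follows that

$$\limsup_{m\downarrow0}\tau(\Gamma(P)+m)/L_m\ge4v(\partial_z\Gamma(P))^2>4v_0 .$$

**Step 5: Remove the localization.** For each rational $v_0$, countably many such balls cover the regular kernels with $V>v_0$. Discard all their exceptional null sets. At a remaining $P$ with $V(P)>0$, let $v_0\uparrow V(P)$ along rationals. Step 3 gives the bound on the mean. The limit superior of the corresponding events $\Omega_{\rm fin}^c$ has probability at least $1-\delta$, and the pathwise bound holds on it. □

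## E LIMITATIONS AND RESEARCH DIRECTIONS

**The cost bounds are asymptotic.** Validity holds at every sample size, but the exploration fraction decays only as $(\log\log t)^{-1/4}$. We report no experiments and claim no advantage at practical budgets. We also make no polynomial-time claim for the remainder $D_j$, which only the extended rule uses.

**The constant can vanish.** When $V=0$, Theorem 4.1 gives cost $o(L_m)$ without identifying the smaller order. By Lemma D.1, this case includes every incumbent with $\Gamma=0$.

**Two questions remain open.** We determine the pathwise constant only on regular models. Our lower bounds also assume a history of fixed size. A history that grows with $1/m$ can itself reveal the scale of the margin, and its best use needs a separate analysis.
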